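# Incompressible fronts in sparse-direct sampling of Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Poulson showed that a Determinantal Point Process (DPP) can be sampled by Gaussian elimination on its marginal kernel, whether or not the kernel is Hermitian. For a kernel with a fixed stencil on a $\sqrt n\times\sqrt n$ grid, a sparse-direct implementation passes a Schur complement with $\Theta(n)$ entries across the bisection of the grid. We ask how much of this communication can be avoided.

For non-Hermitian kernels with a sufficiently large constant stencil, this article proves that two processors holding the two halves of the grid must exchange $\Omega(n)$ bits. The bound allows any algorithm, interaction, shared randomness and any fixed total variation error below one. It is within a logarithmic factor of the cost of sending the entire matrix.

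For Hermitian kernels with any fixed stencil, one message of $O(\sqrt n\log^3(n/\varepsilon))$ bits suffices for error $\varepsilon$. The reason is that well-separated blocks of the sampler's Schur complements have logarithmic numerical rank with high probability. No ellipticity or spectral gap is required.

## 1 Introduction

Determinantal Point Processes originate in Macchi's description of fermions [1]. Their marginal probabilities are minors of a single matrix, which makes sampling them a problem in numerical linear algebra.

**Definition 1.** A random subset $\mathbf Y$ of a finite set has law $\mathrm{DPP}(K)$ if $\mathbb P[Y\subseteq\mathbf Y]=\det K_Y$ for every subset $Y$. A matrix $K$ for which such a law exists is a **marginal kernel**.

A Hermitian matrix is a marginal kernel exactly when $0\preceq K\preceq I$. Following the sequential sampler of Launay, Galerne and Desolneux [2], Poulson [3] identified conditioning with elimination for arbitrary kernels. Write $1_J$ for the diagonal indicator matrix of $J$.

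**Proposition 1 (Brunel [4]; Poulson [3]).** *A matrix $K$ is a marginal kernel if and only if all the numbers $(-1)^{|Y^c|}\det(K-1_{Y^c})$ are nonnegative, in which case they are the probabilities $\mathbb P[\mathbf Y=Y]$. Given $\mathbf Y\cap E$, the process on $F=E^c$ is almost surely a DPP with kernel*
$$K'=K_F-K_{F,E}\,(K_E-1_{E\setminus\mathbf Y})^{-1}K_{E,F}.\tag{1}$$

Poulson converted a multifrontal solver into a sparse-direct DPP sampler, tested it on a Hermitian kernel over a two-dimensional grid, and proposed the same treatment for non-Hermitian kernels. We study the data that such a sampler moves across its largest separator.

**Definition 2.** A kernel on the $d\times d$ grid, with $d$ even and $n=d^2$, has **radius** $\rho$ if $K_{u,v}=0$ whenever $\|u-v\|_\infty>\rho$. In a **two-processor sampler**, one processor holds the rows of $K$ indexed by the left half $\mathcal A$ of the grid, and the other holds those indexed by the right half $\mathcal B$. They exchange bits interactively, with unlimited local computation and shared randomness. Each then prints a set of sites, and the union is the output. The **cost** is the largest number of bits exchanged. The **error** is the largest total variation distance between the output and $\mathrm{DPP}(K)$ over the permitted kernels.

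Classical lower bounds for sparse factorization concern algorithms that carry out the factorization. Nested dissection [5] is asymptotically optimal among elimination orderings [6], and the communication needed to execute its arithmetic is bounded below in [7, 8]. A sampler is free to do something else. There are algorithm-independent quadratic bounds for exact singularity testing [9, 10, 11], and for finding approximate null vectors with one message [12]. But a single approximate sample need not reveal a determinant or a null vector.

The closest sampling bound that we know is due to Montanaro [13]. It concerns a rank-one projection DPP on $N$ points, where one party holds the vector and the other holds the basis, and it shows that $\Omega(N)$ bits are needed at small constant error. That bound is linear in the dimension of the interface between the parties, and it is tight for that problem. The interface in our problem has dimension $\Theta(\sqrt n)$.

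Our main contribution, Theorem 4, is a lower bound that is quadratic in this dimension. For real non-Hermitian kernels of a sufficiently large constant radius, any fixed error $\varepsilon<1$ requires cost $\Omega(n)$. The message sent by a multifrontal sampler is therefore optimal among all algorithms, up to the word length. This holds even though the sample is independent on any two sets at distance greater than $\rho$.

The lack of symmetry is essential. Theorems 1 and 2 show that Hermitian kernels of fixed radius can be sampled at cost $O(\sqrt n\log^3(n/\varepsilon))$, by sending the Schur complement as a hierarchical matrix [14]. Such compression is familiar for elliptic operators [15]. Here it holds for the generally indefinite matrices $K-1_{\mathbf Y^c}$, because of the law of $\mathbf Y$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

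## 2 Prototype two-processor DPP sampling

Let $S$ consist of the $\rho$ grid columns of $\mathcal B$ next to the cut. By Proposition 1, Algorithm 1 is exact. Its message has $\rho^2n$ entries.

```
Left:   draw Y_A from DPP(K_A) and print it
        send Sigma := K_{S,A} (K_A - 1_{A \ Y_A})^{-1} K_{A,S}
Right:  subtract Sigma from the S x S block of K_B
        draw Y_B from the resulting kernel and print it
```
*Algorithm 1: Sampling across one separator. If $K$ is not Hermitian, the right processor first sends the $O(\rho^3d)$ nonzeros of $K_{S,\mathcal A}$.*

It is convenient to put $M=2K-I$, and to let $D$ be the diagonal matrix equal to $1$ on $Y$ and $-1$ elsewhere. Then $K-1_{Y^c}=(M+D)/2$, so
$$\mathbb P[\mathbf Y=Y]=2^{-n}\det(I+DM).\tag{2}$$
The next proposition lets us round kernels. Its first assertion is known; see [16] for the real case.

**Proposition 2.** *Let $\mathcal C$ be either the real matrices or the Hermitian matrices satisfying $\|2K-I\|_2\le1$. Every $K\in\mathcal C$ is a marginal kernel, and its conditional kernels $K'$ are of the same class. If $2K-I$ is unitary, then so is $2K'-I$. For $K,\tilde K\in\mathcal C$,*
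$$d_{\rm TV}\big(\mathrm{DPP}(K),\mathrm{DPP}(\tilde K)\big)\le\sum_{u,v}|K_{u,v}-\tilde K_{u,v}|.$$

*Proof.* For $0\le s<1$, the determinant $\det(I+sDM)$ is real and nonzero. Hence (2) is nonnegative.

Put $M'=2K'-I$. Given a vector $b$ on $F$, let $a=-(M_E+D_E)^{-1}M_{E,F}b$. Then $M(a,b)=(-D_Ea,M'b)$. Thus $\|M'b\|\le\|b\|$, with equality when $M$ is unitary.

For the last assertion, continuity lets us assume that $\|M\|_2<1$ along the segment from $K$ to $\tilde K$. There,
$$\sum_Y\left|\frac{\partial\,\mathbb P[\mathbf Y=Y]}{\partial K_{u,v}}\right|=\mathbb E\left|\big((K-1_{\mathbf Y^c})^{-1}\big)_{v,u}\right|.$$
Condition on all indices other than $u,v$. If $u\ne v$, Cramer's rule shows that each of the four remaining outcomes contributes $|K'_{v,u}|\le1/2$. If $u=v$, each of the two outcomes contributes $1$. The sum is therefore at most $2$. Integrate along the segment and divide by two. ∎

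## 3 Compressed, Hermitian, sparse-direct DPP sampling

We first embed a Hermitian DPP in a projection DPP. This device is standard [17], but we need a version that preserves bandwidth. Call an integer-valued function $\ell$ on the ground set a *level function* for $K$ if $K_{u,v}=0$ whenever $|\ell(u)-\ell(v)|>1$.

**Proposition 3.** *Let $K$ be a Hermitian marginal kernel of order $n$ with level function $\ell$. Add a second copy of each index, at the same level. There is a $2n\times n$ matrix $Z$ with orthonormal columns such that $K$ is the leading principal block of $ZZ^H$, and column $v$ of $Z$ is supported on the levels $\ell(v)$ and $\ell(v)+1$.*

*Proof.* Order the indices by level, so that $K$ is block tridiagonal. Semidefinite Cholesky factorization gives $K=L_1L_1^H$ with $L_1$ block lower bidiagonal. The matrix $I-L_1^HL_1$ is positive semidefinite and block tridiagonal. Factoring it in the reverse order gives $I-L_1^HL_1=L_2^HL_2$, with $L_2$ block lower bidiagonal. Stack $L_1$ above $L_2$. ∎

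The proof below uses a slowly varying linear statistic to control a conditional particle count, an idea from the rigidity theory of Ghosh and Peres [18].

**Theorem 1 (Numerical rank of Hermitian fronts).** *Let $K$ be a Hermitian marginal kernel with level function $\ell$, and let $w\ge1$ be an integer. Fix sets $J_0\subseteq\{\ell\le0\}$ and $J_1\subseteq\{\ell\ge w\}$, and a set $E$ disjoint from both. Put*
$$\kappa=|\{v:0\le\ell(v)<w\}|/w^2 .$$
*Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the block $K'_{J_0,J_1}$ of the random kernel (1). For all $k\ge1$ and $\tau>0$,*
$$\mathbb E[\sigma_1\cdots\sigma_k]\le e^{\kappa\tau^2/2}\,(2\sinh\tau)^{-k}.\tag{3}$$
*In particular, for $0<\delta\le1/2$, with probability at least $1-\delta$ the block is within spectral distance $\delta$ of a matrix of rank at most $\lceil5\kappa\log(1/\delta)\rceil$.*

*Proof.* Draw $\mathbf X\sim\mathrm{DPP}(ZZ^H)$, with $Z$ as in Proposition 3. Let $h$ be $\ell/w$ clipped to $[0,1]$, and put $H=\sum_{u\in\mathbf X}h(u)$. The Cauchy–Binet formula and Hadamard's inequality give
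$$\mathbb E e^{\pm2\tau H}=\det\big(Z^H\mathrm{diag}(e^{\pm2\tau h})Z\big)\le\prod_v\sum_u|Z_{u,v}|^2e^{\pm2\tau h(u)}.$$
Multiply the two inequalities. A column $v$ contributes $1$ unless $0\le\ell(v)<w$. In that case, if $p$ is its squared mass on level $\ell(v)$, it contributes
$$1+4p(1-p)\sinh^2(\tau/w)\le\cosh^2(\tau/w)\le e^{\tau^2/w^2}.$$
Hence
$$\big(\mathbb Ee^{2\tau H}\;\mathbb Ee^{-2\tau H}\big)^{1/2}\le e^{\kappa\tau^2/2}.\tag{4}$$

Now condition on every index outside $J_0\cup J_1$, including the added copies, and write $\mathbb E'$ for the conditional expectation. The remaining kernel $P$ is an orthogonal projection by Proposition 2, and $H$ is a constant plus $|\mathbf X\cap J_1|$. Let $p_i$ be the eigenvalues of $P_{J_1}$. Since $P_{J_1,J_0}P_{J_0,J_1}=P_{J_1}-P_{J_1}^2$, the singular values of $P_{J_0,J_1}$ are $s_i=\sqrt{p_i(1-p_i)}$, which we list in decreasing order. The generating function of $|\mathbf X\cap J_1|$ is $\prod_i(1-p_i+p_iz)$, so
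$$\mathbb E'e^{2\tau H}\;\mathbb E'e^{-2\tau H}=\prod_i(1+4s_i^2\sinh^2\tau)\ge(2\sinh\tau)^{2k}(s_1\cdots s_k)^2.$$
Take square roots and expectations. By Cauchy–Schwarz and (4), the bound (3) holds with $s_i$ in place of $\sigma_i$.

To return to $K'$, perform this conditioning one index at a time, beginning with $E$. A pivot $p\in(0,1)$ changes the $(J_0,J_1)$ block by $\xi$ times a matrix of rank at most one. Here $\xi=1/p$ with probability $p$, and $\xi=1/(p-1)$ otherwise, so $\mathbb E\xi=0$. A pivot in $\{0,1\}$ changes nothing, since its off-diagonal row vanishes.

Every minor of the block is affine in $\xi$, so its $k$-th compound matrix is a martingale. The spectral norm of that matrix is the product of the $k$ largest singular values. Jensen's inequality gives $\mathbb E[\sigma_1\cdots\sigma_k]\le\mathbb E[s_1\cdots s_k]$, which proves (3).

Finally take $\tau=3\log(1/\delta)$, so that $2\sinh\tau\ge\delta^{-2}$. Markov's inequality gives $\mathbb P[\sigma_k>\delta]\le\delta^{\,k-4.5\kappa\log(1/\delta)}$. Take $k=\lceil5\kappa\log(1/\delta)\rceil+1$. ∎

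In two dimensions, the $w$-neighborhood of a set of diameter $w$ has $O(w^2)$ sites. So $\kappa$ is bounded at every scale.

**Theorem 2 (Compressed Hermitian sampling).** *Let $0<\varepsilon\le1/2$ and $d\ge2\rho$. Hermitian marginal kernels of radius $\rho$ on the $d\times d$ grid have a two-processor sampler with error at most $\varepsilon$ that sends one message of $O(\rho^3\sqrt n\log^3(n/\varepsilon))$ bits.*

*Proof.* We compress the message $\Sigma=K_S-K'_S$ of Algorithm 1. Note that $\|\Sigma\|_2\le1$, and put $\delta=(\varepsilon/n)^{10}$.

Cut $S$ into cells of $\rho$ consecutive grid rows, padding the number of cells to a power of two. Every pair of distinct, nonadjacent cells lies in exactly one pair $(J_0,J_1)$ of dyadic runs of cells that have equal length $b$, are nonadjacent, and have adjacent parents. Each run has at most three such partners.

For such a pair, $K_{J_0,J_1}=0$, and so $\Sigma_{J_0,J_1}=-K'_{J_0,J_1}$. Apply Theorem 1 with $E=\mathcal A$, $\ell(v)=\lceil\mathrm{dist}_\infty(v,J_0)/\rho\rceil$ and $w=b+1$. Then $\kappa\le(3b\rho)^2/w^2\le9\rho^2$.

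The left processor sends the best approximation of rank $k=\lceil45\rho^2\log(1/\delta)\rceil$ to each of these blocks, in factored form. It sends the blocks of equal or adjacent cells entry by entry. This is $O(\rho dk\log d)$ numbers, each rounded to $O(\log(1/\delta))$ bits. Except with probability $n^2\delta$, every entry of $\Sigma$ is recovered to within $2\delta$.

The right processor forms its approximation to $K'$ and projects it, in Frobenius norm, onto the convex set of Hermitian marginal kernels. This does not increase the distance to $K'$. It then samples from the result. By Proposition 2, the total error is at most $n^2\delta+2n^2\delta\le\varepsilon$. ∎

## 4 A test function for dense, orthogonal fronts

In Section 5, the two halves of a non-Hermitian kernel will reduce to orthogonal matrices $U$ and $V$, and the likelihood of a sample will be proportional to $\det(I-UV)$. This section constructs a bounded statistic that detects this weight but has almost no correlation with any large product set of pairs $(U,V)$.

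Let $N=2m$ be large. Let $U,V$ be independent and Haar distributed on $\mathrm O(N)$, and put $W=UV$. Write $\wedge^jW$ for the $j$-th compound matrix, so that
$$\det(I-zW)=\sum_{j=0}^N(-z)^j\operatorname{tr}\wedge^jW.\tag{5}$$
The function $\det(I-W)$ is nonnegative, has mean one, and vanishes off $\mathrm{SO}(N)$. Let $\nu$ be the probability measure with this density.

As a kernel in $(U,V)$, the density has rank at most $4^N$. So rank alone cannot give a bound beyond $O(N)$ bits. We instead show that the middle coefficients in (5) nearly cancel on product sets of measure $e^{-cN^2}$. We then make a combination of them bounded by a weight that preserves this cancellation.

### Cancellation of the middle coefficients

Passing from high moments to product sets is the hypercontractive method, as in [19, 20]. The general estimate of [20] loses a factor $(C\sqrt p)^j$ in the $p$-th moment at degree $j$, which is too much here. Minors behave much better.

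**Proposition 4.** *There are constants $\alpha,\gamma>0$ with the following property for large $N$. Let $U$ be Haar distributed, conditioned on its values on a subspace of dimension at most $\alpha N$. For $N/4\le j\le3N/4$, $p=\alpha N$ and every real matrix $A$,*
$$\|\langle A,\wedge^jU\rangle\|_{L^p}\le e^{-\gamma N}\|A\|_F .$$

*Proof.* We reveal one column of $U$ at a time. At a general step, $U$ is an isometry between two spaces of dimension $s$, and $A$ is a degree-preserving map between their exterior algebras.

Fix a unit vector $e$ and put $u=Ue$. Let $\epsilon_u$ be exterior multiplication by $u$, and let $\iota_u$ be its adjoint. These operators are linear in $u$ and have norm $\|u\|$, and $\iota_u\epsilon_u$ is the projection onto $\wedge(u^\perp)$. Let $A_0$ and $A_1$ be the restrictions of $A$ and $A\epsilon_e$ to $\wedge(e^\perp)$, so that $\|A\|_F^2=\|A_0\|_F^2+\|A_1\|_F^2$. If $U':e^\perp\to u^\perp$ is the restriction of $U$, then
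$$\langle A,\wedge U\rangle=\langle A(u),\wedge U'\rangle,\qquad A(u)=\iota_u\epsilon_uA_0+\iota_uA_1 .$$
Each degree drops by at most one. Also $\|A(u)\|_F\le\sqrt2\|A\|_F$, and $u\mapsto A(u)$ is $3\|A\|_F$-Lipschitz.

Suppose $u$ is uniform. The inner product of the two terms of $A(u)$ is odd in $u$, so it has mean zero. For $a$ of degree $i$,
$$\mathbb E\|\iota_ua\|^2=\tfrac is\|a\|^2,\qquad\mathbb E\|\iota_u\epsilon_ua\|^2=(1-\tfrac is)\|a\|^2 .$$
Thus $\mathbb E\|A(u)\|_F^2\le\vartheta\|A\|_F^2$, where $\vartheta\le1$ is the largest value of $\max(i/s,1-i/s)$ over the degrees present. Concentration of Lipschitz functions on the sphere gives
$$\big(\mathbb E\|A(u)\|_F^p\big)^{1/p}\le\big(\sqrt\vartheta+C\sqrt{p/s}\big)\|A\|_F .$$

Reveal the conditioned directions first, at a factor $\sqrt2$ each. During the first $N/8$ steps, all degrees lie in $[N/8,3N/4]$ and $s\ge7N/8$, so $\vartheta\le7/8$. At $s=0$, the map $A$ is a scalar equal to the original inner product. The accumulated factor is at most
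$$2^{\alpha N/2}\,(7/8)^{(N/8-\alpha N-1)/2}\,e^{C\sqrt\alpha N},$$
which is exponentially small when $\alpha$ is small enough. ∎

Adaptive matrix-vector products leave a Haar matrix Haar on the unexplored complement. This principle is familiar from query lower bounds [21, 22], and it shows that the cancellation survives such products.

**Proposition 5.** *Suppose a randomized procedure evaluates at most $\alpha N$ adaptively chosen products $v\mapsto Vv\mapsto UVv$. Let $\mathcal T$ record its randomness and all these vectors. For measurable $f,g:\mathrm O(N)\to[0,1]$ and $N/4\le j\le3N/4$,*
$$\big|\mathbb E[f(U)g(V)\operatorname{tr}\wedge^jW\mid\mathcal T]\big|\le e^{-\gamma N}\,\mathbb E[f(U)g(V)\mid\mathcal T]+e^{-\alpha\gamma N^2}.$$

*Proof.* Each vector submitted to $U$ or $V$ is determined by the preceding record. By induction, given $\mathcal T$, the two matrices are independent and each has a law of the kind in Proposition 4. Duality and Hölder's inequality give
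$$\|\mathbb E[f(U)\wedge^jU\mid\mathcal T]\|_F\le e^{-\gamma N}\,\mathbb E[f(U)\mid\mathcal T]^{1-1/p},$$
and likewise for $V$. Since $\wedge^jW=(\wedge^jU)(\wedge^jV)$, the quantity to be bounded is at most $e^{-2\gamma N}z^{1-1/p}$, where $z=\mathbb E[f(U)g(V)\mid\mathcal T]$. Treat the cases $z\ge e^{-\gamma Np}$ and $z<e^{-\gamma Np}$ separately. ∎

### A statistic with positive mean

Let $W\in\mathrm{SO}(N)$ have eigenvalues $e^{\pm i\theta_1},\dots,e^{\pm i\theta_m}$. A sum $\sum_\psi$ will run over all $N$ eigenangles in $[-\pi,\pi]$. Put $x(\theta)=2-2\cos\theta$, $x_i=x(\theta_i)$ and $t=N^{-2}$, and define
$$\chi(\theta)=\prod_i(x_i-x(\theta))=e^{-im\theta}\det(I-e^{i\theta}W),\qquad\Delta=\prod_i(x_i+t),\qquad T=\chi/\Delta .$$

Fix a real, even trigonometric polynomial $Q$ of degree at most $N/8$ such that
$$Q(0)=1,\qquad|Q(\theta)|\le Ce^{-(N|\theta|)^{9/10}}\quad(|\theta|\le\pi).$$
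To obtain one, take a nonzero, even, nonnegative Gevrey bump $\eta$ supported in $[-1/8,1/8]$ with $|\hat\eta(y)|\le Ce^{-|y|^{9/10}}$. Normalize $\sum_j\eta(j/N)e^{ij\theta}$ and apply Poisson summation.

Our statistic is
$$\varphi(W)=N\int_{-\pi}^{\pi}T(\theta)Q(\theta)^2\,d\theta=\frac1\Delta\sum_{N/4\le j\le3N/4}q_j\operatorname{tr}\wedge^jW,\qquad|q_j|\le C,\tag{6}$$
where the second expression follows from (5).

**Proposition 6.** *Uniformly in large $N$, the following hold.*

1. *$\mathbb E_\nu|T(y/N)|^2\le C(1+|y|)^2e^{6|\operatorname{Im}y|}$ for all $y\in\mathbb C$.*
2. *$\mathbb E_\nu\varphi\ge c$ and $\mathbb E_\nu\varphi^2\le C$.*
3. *Let $\mathcal G_\Lambda$ be the event that, for every $y\ge0$, at most $\Lambda(2+y)$ eigenangles satisfy $|\psi|\le y/N$. Then $\nu(\mathcal G_\Lambda)\to1$ as $\Lambda\to\infty$.*

*Proof.* By Weyl's integration formula, the $\theta_i$ have density proportional to $\prod_{i<j}(x_i-x_j)^2\prod_ix_i$ under $\nu$. On $[-\pi,\pi]$, consider the weights
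$$dw_1=\frac{d\theta}{x+t},\qquad dw_2=\frac{x\,d\theta}{(x+t)^2}.$$
Let $\mathcal K_1,\mathcal K_2$ be their reproducing kernels for polynomials in $x$ of degree at most $m$. Andréief's identity gives the classical formula
$$\int\prod_i(x_i-\xi)(x_i-\xi')\prod_{i<j}(x_i-x_j)^2\prod_idw_a(\theta_i)=c_a\,\mathcal K_a(\xi,\xi'),$$
with $c_a>0$ independent of $\xi,\xi'$. With $x=x(\theta)$, it follows that
$$\mathbb E_\nu T(\theta)=\frac{\mathcal K_1(x,0)}{\mathcal K_1(-t,0)},\qquad\mathbb E_\nu|T(\theta)|^2=\frac{\mathcal K_2(x,\bar x)}{\mathcal K_2(-t,-t)},\tag{7}$$
and that both denominators are positive.

We next bound these kernels. Let $G(y)=p(x(y/N))$ with $\deg p\le m$, and put $\omega(u)=u^2/(1+u^2)^2$. The function $\tilde G(y)=G(y)\sin^2(y)/y$ is entire, of exponential type at most $3$. Since $G(u)\sin^2u$ has period $2\pi N$,
$$\|\tilde G\|_{L^2(\mathbb R)}^2\le C\int_{-\pi N}^{\pi N}|G(u)|^2\omega(u)\,du .$$
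The Paley–Wiener theorem gives $|\tilde G(y)|\le Ce^{3|\operatorname{Im}y|}\|\tilde G\|_2$. Divide by $\sin^2(y)/y$ outside the unit discs centered on $\pi\mathbb Z$, and use the maximum principle inside them. This yields $|G(y)|\le C(1+|y|)e^{3|\operatorname{Im}y|}\|\tilde G\|_2$.

In the variable $u=N\theta$, we have $dw_1\ge dw_2\asymp N\omega(u)\,du$. The extremal characterization of reproducing kernels therefore gives
$$\mathcal K_a(x,\bar x)\le\frac CN(1+|y|)^2e^{6|\operatorname{Im}y|},\qquad x=x(y/N),\quad a=1,2.\tag{8}$$
The constant polynomial shows that $\mathcal K_2(-t,-t)\ge c/N$. This proves item 1, and Minkowski's inequality then bounds $\mathbb E_\nu\varphi^2$.

The function $(x+t)Q^2$ is a polynomial in $x$ of degree at most $m$. By (7) and the reproducing property,
$$\mathbb E_\nu\varphi=\frac{N\int\mathcal K_1(x,0)\,(x+t)Q^2\,dw_1}{\mathcal K_1(-t,0)}=\frac{Nt}{\mathcal K_1(-t,0)}.$$
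Now $-t=x(iy/N)$ for some $y\in(0,1]$. So (8) and Cauchy–Schwarz give $\mathcal K_1(-t,0)\le C/N$, proving item 2.

For real $y\ge2$, we have $T(iy/N)=\prod_i(x_i+X)/(x_i+t)$ with $X=2\cosh(y/N)-2\ge y^2t$. Every factor is at least $1$, and those with $|\theta_i|\le y/N$ are at least $8/5$. By item 1, the probability that more than $\Lambda y$ eigenangles lie in this interval is at most $C(1+y)^2e^{6y}(5/8)^{\Lambda y}$. Summing over integers $y\ge2$ proves item 3. ∎

### Making the statistic bounded

The statistic $\varphi$ is not bounded uniformly in $N$, so an approximate sampler could shift its mean through rare errors. We suppress its large values by estimating $\log|T|$ with few matrix-vector products. The first step is a polynomial majorant. Convolutions below are taken with respect to $d\psi/2\pi$.

**Proposition 7.** *Let $2\le y\le\pi N$, $|\theta|\le y/N$ and $L=\lceil Ny^{-3/4}\rceil$. The kernel $F_L(\psi)=\sum_{|k|\le L}(1-|k|/L)^2e^{ik\psi}$ has mean one and satisfies $F_L\asymp L/(1+L^2\psi^2)$ on $[-\pi,\pi]$. There is a real, even trigonometric polynomial $P$ of degree at most $L$ such that*
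$$|P(\psi)|\le C\log y\cdot\min\{1,y/(N|\psi|)\}\qquad(|\psi|\le\pi)\tag{9}$$
*and, for every $W\in\mathrm{SO}(N)$,*
$$\log|T(\theta)|\le\sum_\psi P(\psi)\le(F_L*\log|T|)(\theta)+\frac NL+C\sum_\psi\frac{\log y}{1+L^2\psi^2}.\tag{10}$$

*Proof.* For a convex sequence $c_k\to0$, summation by parts gives
$$\frac{c_0}2+\sum_{k\ge1}c_k\cos k\psi=\frac12\sum_{j\ge1}(c_{j-1}-2c_j+c_{j+1})\frac{\sin^2(j\psi/2)}{\sin^2(\psi/2)}.\tag{11}$$
For $c_k=(1-k/L)_+^2$, the second differences are $2/L^2$ for $j<L$, $1/L^2$ at $j=L$, and zero afterwards. This gives the estimate for $F_L$.

Put $a(\psi)=\log|1-e^{i\psi}|=-\sum_{k\ge1}\cos(k\psi)/k$, and let $a_L=F_L*a$. Then $a_L-a+1/L$ is the left side of (11), with $c_k=2/L-k/L^2$ for $k\le L$ and $c_k=1/k$ for $k\ge L$. This sequence is convex, and its second differences sum to $1/L^2$. Hence
$$0\le a_L-a+1/L\le C/(L\psi)^2.\tag{12}$$
Together with $|a_L'|\le L$, this gives $a_L(\psi)=\log(|\psi|+1/L)+O(1)$.

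The function $\tilde a=\frac12\log(x+t)$ satisfies $\tilde a(\psi)=\log(|\psi|+1/N)+O(1)$ and $0\le\tilde a-a\le C/(N\psi)^2$. Treating $|\psi|\le1/L$ and $|\psi|>1/L$ separately, we obtain
$$|a_L+1/L-\tilde a|\le b,\qquad b=C_1\log y\cdot F_L/L,\tag{13}$$
for a suitable constant $C_1$.

Let $P$ be the even part of $P_0(\psi)=a_L(\theta-\psi)-a_L(\psi)+b(\psi)$. By (12) and (13),
$$a(\theta-\psi)-\tilde a(\psi)\le P_0(\psi)\le a_L(\theta-\psi)-\tilde a(\psi)+1/L+2b(\psi).$$
The left side sums over the eigenangles to $\log|T(\theta)|$. The eigenangles are symmetric, so summing proves (10).

For $|\psi|\le2y/N$, (9) follows from the estimate for $a_L$. For larger $|\psi|$, use (12), the inequality $1/L\le y/N$, and $|a(\theta-\psi)-a(\psi)|\le2|\theta|/|\psi|$. ∎

Algorithm 2 applies Girard's Gaussian trace estimator [23] to these majorants. Let $R(W)$ be its acceptance probability.

```
draw independent standard Gaussian vectors z_1, z_2, ... in R^N
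for each integer l with 0 <= l <= pi N:
  y := max(l, y_0);  k := ceil(sqrt(y))
  P := polynomial of Proposition 7 for y and theta = l / N
  H := P + 2 P^2 / k
  if (1/k) sum_{i <= k} z_i^T H(W) z_i > y^(4/5): reject
accept
```
*Algorithm 2: Screening $W$, with a constant parameter $y_0$. The symmetric matrix $H(W)$ is obtained by substituting $W$ for $e^{i\psi}$.*

**Proposition 8.** *For every $\eta>0$ there is a $y_0$ such that, for all large $N$, Algorithm 2 uses at most $\alpha N-1$ products with $W$, satisfies $\mathbb E_\nu R\ge1-\eta$, and obeys*
$$R(W)\,|T(l/N)|\le\exp\big(\max(l,y_0)^{4/5}\big)\tag{14}$$
*for all $W\in\mathrm{SO}(N)$ and all integers $0\le l\le\pi N$.*

*Proof.* The quadratic form $z_i^TH(W)z_i$ is determined by the numbers $z_i^TW^jz_i$ with $0\le j\le2L$. The vector $z_i$ is used only when $y\ge\max(y_0,(i-1)^2)$. Reusing its powers across tests, the total number of products is at most
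$$\sum_{i\ge1}4N\max(y_0,(i-1)^2)^{-3/4}\le CNy_0^{-1/4}.$$

For large $y_0$, (9) gives $|2P/k|\le1$. Therefore $1+2H/k=1+2P/k+(2P/k)^2\ge e^{2P/k}$. By the exponential Markov inequality, test $l$ passes with probability at most
$$e^{y^{4/5}}\prod_\psi(1+2H(\psi)/k)^{-k/2}\le\exp\Big(y^{4/5}-\sum_\psi P(\psi)\Big).$$
The first inequality in (10) now gives (14).

It remains to bound rejection under $\nu$. Choose $\Lambda\ge1$ with $\nu(\mathcal G_\Lambda)\ge1-\eta/2$. On $\mathcal G_\Lambda$, dyadic summation gives
$$\sum_\psi\min\{1,(s/N\psi)^2\}\le C\Lambda s\qquad(s\ge1).$$
Apply this with $s=y$ and with $s=N/L\le y^{3/4}$. By (9) and (10), given $W\in\mathcal G_\Lambda$, the estimate in test $l$ has mean and variance
$$\operatorname{tr}H(W)\le(F_L*\log|T|)(l/N)+C\Lambda y^{3/4}\log y,\qquad\tfrac2k\operatorname{tr}H(W)^2\le C\Lambda y^{1/2}\log^2y .$$
For large $y_0$, the term $C\Lambda y^{3/4}\log y$ is below $y^{4/5}/3$. Jensen's inequality and item 1 of Proposition 6 give
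$$\mathbb E_\nu\exp\big(\tfrac12(F_L*\log|T|)(l/N)\big)\le C\int_{-\pi}^\pi F_L(\psi)(1+y+N|\psi|)^{1/2}d\psi\le Cy^{1/2}.$$
By the Markov and Chebyshev inequalities, the probability that $\mathcal G_\Lambda$ holds and test $l$ fails is at most
$$Cy^{1/2}e^{-y^{4/5}/6}+C\Lambda y^{-11/10}\log^2y .$$
The sum over $l$ is $O(\Lambda y_0^{-1/10}\log^2y_0)$, which is below $\eta/2$ for large $y_0$. ∎

**Theorem 3 (A bounded test for the determinant weight).** *There are constants $c_0,c_1>0$ such that, for every large even $N$, some measurable $\Psi:\mathrm O(N)\to[-1,1]$ satisfies*
$$\mathbb E[\det(I-UV)\,\Psi(UV)]\ge c_0\tag{15}$$
*and, for all measurable $f,g:\mathrm O(N)\to[0,1]$,*
$$\big|\mathbb E[f(U)g(V)\Psi(UV)]\big|\le e^{-c_1N}\,\mathbb E[f(U)g(V)]+e^{-c_1N^2}.\tag{16}$$

*Proof.* Propositions 6 and 8 and Cauchy–Schwarz give $\mathbb E_\nu[R\varphi]\ge c-C\sqrt\eta$. Fix $\eta$ so that this is at least $c/2$. This also fixes $y_0$.

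By Bernstein's inequality, the maximum modulus of an even trigonometric polynomial of degree at most $5N/8$ is at most three times its maximum modulus on the points $l/N$, $0\le l\le\pi N$. Applying this to $TQ$ and using (14) gives
$$R|\varphi|\le CR\,\|TQ\|_\infty\le C\max_l\exp\big(\max(l,y_0)^{4/5}-l^{9/10}\big)\le C_2,$$
where $C_2\ge1$ is a constant. Define $\Psi=R\varphi/C_2$ on $\mathrm{SO}(N)$, and $\Psi=0$ elsewhere. Then (15) holds.

The polynomial $\chi$ has a Fourier coefficient equal to $1$, so $\max_l|\chi(l/N)|\ge1/3$. Hence (14) also gives
$$R/\Delta\le3\exp\big((\pi N)^{4/5}\big).\tag{17}$$

To prove (16), split $f$ and $g$ according to the sign of the determinant. This reduces the claim to two cases in which $f(U)g(V)$ vanishes unless $\det W=1$.

For $z$ uniform on the unit sphere and $A$ positive definite, integration of a Gaussian in polar coordinates gives $\mathbb E(z^TAz)^{-N/2}=(\det A)^{-1/2}$. Run Algorithm 2, draw an independent $z$, and put
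$$X=\mathbf 1[\text{accept}]\,\big(\|z-Wz\|^2+t\big)^{-m}.$$
Then $0\le X\le N^N$, and $\mathbb E[X\mid U,V]=R/\Delta$ when $\det W=1$. Moreover, $X$ is a function of a record $\mathcal T$ of at most $\alpha N$ products. Condition on $\mathcal T$ and apply Proposition 5 to each term of (6). This gives
$$\big|\mathbb E[fg\,R\varphi]\big|\le CNe^{-\gamma N}\,\mathbb E[fg\,R/\Delta]+CN^{N+1}e^{-\alpha\gamma N^2}.$$
Together with (17), this proves (16) for a small enough $c_1$. ∎

## 5 Incompressible, non-Hermitian, sparse-direct DPP sampling

We now realize $U$ and $V$ by sparse kernels. The kernels must encode $\Theta(N^2)$ parameters on only a small multiple of $N^2$ sites. Otherwise the number of possible outputs would overwhelm the last term in (16). A block version of Hurwitz's factorization of Haar measure (see [24]) achieves this.

**Proposition 9.** *Let $N=qB$ with $q\ge2$. There are random orthogonal matrices $G_0,\dots,G_{2q-1}$ of order $N$, each block diagonal with blocks of order at most $2B$, such that*
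$$D_0G_0D_1G_1\cdots D_{2q-1}G_{2q-1}$$
*is Haar distributed for every fixed choice of diagonal sign matrices $D_s$.*

*Proof.* Divide the coordinates into $q$ consecutive groups of size $B$. A *gate* $\Gamma_i$ is a random orthogonal matrix acting on groups $i$ and $i+1$ whose law is invariant under left multiplication by $\mathrm O(B)\times\mathrm O(B)$.

We first find independent gates such that the first $B$ columns of the *ladder* $\Gamma_{q-1}\cdots\Gamma_1$ form a uniform orthonormal frame. For $q=2$, use a Haar gate. In general, a uniform frame can be written as $\binom{Z}{FS}$. Here $Z$ is its top $B\times B$ block, $S=(I-Z^TZ)^{1/2}$, and $F$ is a uniform frame in $\mathbb R^{(q-1)B}$ independent of $Z$.

Let $\Gamma_1$ be a uniform orthogonal completion of $\binom{Z}{HS}$, with $H$ independent and Haar on $\mathrm O(B)$. This is a gate. An independent ladder on groups $2,\dots,q$ supplies $F$ by induction. The product begins with $\binom{Z}{FHS}$, which is uniform.

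Multiplying this ladder on the right by an independent Haar matrix on groups $2,\dots,q$ gives a Haar matrix. Iterating expresses Haar measure as a product of $q-1$ independent ladders, of which the last is a single Haar gate.

Put gate $\Gamma_i$ of the $a$-th ladder, for $a\le i\le q-1$, in layer $(q-1-i)+2(a-1)$. Gates in the same layer are disjoint, and overlapping gates keep their order. Let $G_s$ be the product of the gates in layer $s$.

Finally, move the signs from left to right. Each sign commutes past idle coordinates until it meets a gate, which absorbs it without a change of law. Signs that reach the right end preserve Haar measure. ∎

**Theorem 4 (Communication lower bound).** *There are absolute constants $\rho_0$ and $c>0$ such that the following holds for every $0\le\varepsilon<1$ and every even $d\ge d_0(\varepsilon)$. Any two-processor sampler with error at most $\varepsilon$ for the real marginal kernels of radius $\rho_0$ on the $d\times d$ grid has cost at least*
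$$c\,(1-\varepsilon)^2\,n .$$
*This remains true if the kernels are promised to satisfy $\|2K-I\|_2\le1$ and to have entries that are multiples of $2^{-\lceil4\log_2n\rceil}$.*

*Proof.* Take $c_0,c_1\le1$ from Theorem 3, and set
$$B=\lceil32/c_1\rceil,\qquad\rho_0=2B,\qquad r=\lceil16/(c_0^2(1-\varepsilon))\rceil .$$
Let $N=qB$ be the largest multiple of $2B$ with $rN\le d$.

*The kernel.* A *loop* has $4q$ layers of $N$ sites, indexed cyclically, so it has $n_1=4N^2/B$ sites. Draw $G_0,\dots,G_{2q-1}$ and $G_{2q},\dots,G_{4q-1}$ independently from Proposition 9. Let $M$ have the block $G_s$ in position $(s,s+1)$, and zeros elsewhere. Then $M$ is orthogonal, so $K=(I+M)/2$ is a marginal kernel.

Place the first $2q$ layers in the grid columns to the left of the cut, at distances
$$1,3,\dots,2q-1,\;2q,\;2q-2,\dots,2$$
in that order. Place the other $2q$ layers in the same way on the right. Every layer occupies the same $N$ consecutive grid rows. Consecutive layers are at most two columns apart, so the radius is at most $2B$. Each processor's rows of $K$ depend only on its own sequence of matrices.

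Our random input consists of $r$ independent loops in disjoint bands of grid rows, with $K$ equal to zero elsewhere.

*The true law.* For a subset $Y$ of one loop, let $D_s$ be its sign matrix on layer $s$, and put
$$U_Y=D_0G_0\cdots D_{2q-1}G_{2q-1},\qquad V_Y=D_{2q}G_{2q}\cdots D_{4q-1}G_{4q-1}.$$
The number of layers is even, so block elimination in (2) shows that $Y$ has probability $2^{-n_1}\det(I-U_YV_Y)$. For each fixed $Y$, the matrices $U_Y$ and $V_Y$ are independent and Haar distributed.

Let $\Theta_a$ be the value of $\Psi(U_YV_Y)$ at the part $Y$ of the sample that lies in loop $a$. Let $\bar\Theta$ be the average over the loops. Under the random input and an exact sample, the $\Theta_a$ are independent and bounded by one. Summing (15) over $Y$ gives $\mathbb E\Theta_a\ge c_0$. By Chebyshev's inequality,
$$\mathbb P_{\rm exact}[\bar\Theta\ge c_0/2]\ge1-\frac4{rc_0^2}.\tag{18}$$

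*The sampler's law.* Suppose a sampler has cost at most $c_1N^2/2$. Fix its randomness and two different loops $a,b$. Partition the inputs according to the transcript and to what each processor prints within these two loops. Each part is a product of a set of left inputs and a set of right inputs. The number of parts is at most
$$2^{c_1N^2/2+4n_1}\le2^{c_1N^2}.$$

Fix also the inputs of all loops except $a$. On each part, $\Theta_b$ is now constant, and so is the output $Y$ in loop $a$. The indicator of the part is a product of a left indicator and a right indicator. Their conditional expectations given $U_Y$ and $V_Y$, respectively, are functions $f,g$ to which (16) applies. Summing over the parts and averaging over what was fixed gives
$$|\mathbb E_{\rm sampler}[\Theta_a\Theta_b]|\le e^{-c_1N}+(2/e)^{c_1N^2}=o(1).$$
Hence $\mathbb E_{\rm sampler}\bar\Theta^2\le1/r+o(1)$, and
$$\mathbb P_{\rm sampler}[\bar\Theta\ge c_0/2]\le\frac4{rc_0^2}+o(1).\tag{19}$$

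By (18) and (19), the error on some input is at least $1-(1-\varepsilon)/2-o(1)$. This exceeds $\varepsilon$ for large $d$. So a sampler with error $\varepsilon$ has cost greater than $c_1N^2/2\ge c(1-\varepsilon)^2n$.

*Finite precision.* Without communicating, each processor can multiply its rows of $2K-I$ by $1-n^{-2}$, and then round its entries of $K$ toward zero at the stated precision. The rounding changes $2K-I$ by at most $2n^{-3}$ in spectral norm, so the result satisfies the promises and has the same radius. By Proposition 2, the law changes by $O(1/n)$ in total variation. The margin between (18) and (19) absorbs this change. ∎

Under the precision promise, exchanging all the nonzeros costs $O(n\log n)$ bits, so Theorem 4 is sharp up to one logarithm. It also gives an $\Omega(n)$ bound on the worst-case expected cost of an exact sampler. Indeed, stopping such a sampler at twice that cost leaves error at most $1/2$.

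The same bound applies to working storage. Suppose a sampler makes $p$ passes over these kernels, reads the rows of the left half before those of the right half on each pass, keeps $b$ bits of memory, and writes its sample to a write-only stream. Two processors can simulate it by exchanging its memory $2p-1$ times. Thus $pb=\Omega(n)$ for every fixed error below one.

## 6 Conclusions

Hermitian and non-Hermitian DPPs can be sampled by the same elimination procedure, but that procedure can be improved to very different degrees in the two cases. On a two-dimensional grid with a fixed stencil, the Hermitian front at the bisection compresses to $\sqrt n$ times a polylogarithmic number of bits, at any inverse-polynomial error. For non-Hermitian kernels with a large enough constant stencil, no sampler saves more than a logarithmic factor over sending the whole matrix.

Several questions remain open. The radius $\rho_0$ is large, and our proof does not cover five- or nine-point stencils. We treated the straight bisection of the grid rather than arbitrary distributions of the rows, and a logarithmic gap remains in the non-Hermitian bound. Theorem 2 bounds only the message length. Theorem 1 suggests that a rank-structured multifrontal method could also sample Hermitian kernels on two-dimensional grids in nearly linear time, but a proof would have to control repeated recompression.
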